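# Optimal Contraction Rates for Saddle Matrices, Distributed Optimization and Nash Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best possible semicontraction rate of saddle matrices with redundant constraints and nonsymmetric diagonal blocks. First, when the blocks obey monotonicity, Lipschitz or cocoercivity bounds, we show that this rate is the worst spectral decay rate of a family of complex $2\times2$ matrices, and we give an explicit optimal seminorm. Under the hypotheses of Gokhale, Davydov and Bullo, the rate has a closed form and improves their estimate by an unbounded factor. Second, we find the exact contraction rate of primal-dual gradient flows, including distributed flows on every connected graph. Third, we obtain optimal rates for games with shared constraints or bilinear coupling.

## I. Introduction

*Problem Description and Motivation:* Primal-dual flows [3] are a basic tool for constrained optimization, consensus problems and games. When such a flow is contracting, its rate controls convergence, sensitivity to disturbances and tracking error [2]. The Jacobian of the flow is a saddle matrix

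$$
\mathcal S(Q,R)=\begin{bmatrix}-Q&-A^\top\\ \tau^{-1}A&-R\end{bmatrix},\qquad \tau>0, \tag{1}
$$

in which $A$ is fixed while $Q$ and $R$ vary with the state. One therefore needs a single norm in which a whole family of these matrices contracts. Redundant rows of $A$ call for a seminorm instead.

Gokhale, Davydov and Bullo [1] consider $R=0$ and

$$
\tfrac12(Q+Q^\top)\succeq q_{\min}I,\qquad Q^\top Q\preceq q_{\max}\,\tfrac12(Q+Q^\top). \tag{2}
$$

With $a_{\min}$ and $a_{\max}$ the extreme nonzero eigenvalues of $AA^\top$, their main theorem gives the rate

$$
\frac14\min\Big\{\frac{a_{\min}}{\tau q_{\max}},\ \frac{a_{\min}}{a_{\max}}\,q_{\min}\Big\}. \tag{3}
$$

Their simulations suggest that (3) is conservative, and they leave better bounds as an open problem. This paper finds the optimal bound.

*Related Work:* Explicit rates for primal-dual flows appear in [4]–[7]. The closest result is [1], which also contains two refinements of (3); both still deteriorate as $a_{\max}/a_{\min}$ grows. Ozaslan and Jovanović [8] bound the rate of convergence to equilibrium for convex costs and rank-deficient constraints. That property is weaker than contraction, and our optimality claims concern contraction. Recent papers treat PID-controlled flows [9], numerical rate certificates for augmented flows [10], and discrete-time methods for bilinear saddle problems [11].

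We use several known ideas. Describing operators by subsets of the complex plane is the scaled relative graph method [12]. The cross term in our seminorm is a form of the perturbed energy used for damped waves [13] and in hypocoercivity [14]. Sharp decay estimates are known for fixed linear systems that split into modes [15], [16]; here the blocks vary and need not respect any splitting. Our separation argument is of S-procedure type [17].

*Contributions:* (i) We compute the optimal rate of (1) for a general class of blocks $Q$ and $R$. Under (2) it equals

$$
c_\star=\tfrac12\operatorname{Re}\Big(z_\star-\sqrt{z_\star^2-4a_{\min}/\tau}\Big),\qquad z_\star=q_{\min}+i\sqrt{q_{\min}(q_{\max}-q_{\min})}. \tag{4}
$$

This rate does not involve $a_{\max}$, and no larger function of the parameters in (3) is a valid bound. (ii) For convex costs we find a second closed form, which cannot be improved even by state-dependent metrics. It shows exactly when Laplacian constraints give a better rate than incidence constraints. (iii) For games we obtain a closed form that allows both diagonal blocks to be nonsymmetric.

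Section II fixes definitions and Section III states the matrix results. Sections IV and V treat optimization and games. The longer proofs are in the Appendix.

## II. Preliminaries

*Notation:* The matrix $A\in\mathbb R^{m\times n}$ is nonzero, $A^\dagger$ is its pseudoinverse, and $\Pi_A=AA^\dagger$. We set

$$
a=a_{\min}/\tau,\qquad \sigma=\sqrt a,\qquad \mathcal K=\{0\}\times\ker A^\top .
$$

We say that $a_{\min}$ is *repeated* if it is a multiple eigenvalue of $AA^\top$. The norm $\|\cdot\|$ is Euclidean, and complex square roots have nonnegative real part.

### A. Semicontraction theory

All seminorms below have kernel $\mathcal K$, so they are norms on $\mathcal K^\perp$. If $R$ commutes with $\Pi_A$, then (1) leaves $\mathcal K$ and $\mathcal K^\perp$ invariant.

**Definition 1 (Rate).** A family of such matrices has *rate $c$* in a seminorm if the restriction of each member to $\mathcal K^\perp$ has logarithmic norm at most $-c$. A system is *semicontracting with rate $c$* if its Jacobians have rate $c$ in one seminorm.

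We use two standard facts [2]. If $\mathcal S(t)$ varies continuously in a family with rate $c$, then the seminorm of a solution of $\dot\xi=\mathcal S(t)\xi$ is at most $e^{-ct}$ times its initial value. For a Euclidean seminorm $(\xi^\top P\xi)^{1/2}$, rate $c$ is equivalent to

$$
\mathcal S^\top P+P\mathcal S\preceq-2cP. \tag{5}
$$

### B. Matrix classes

**Definition 2 (Region).** Let $\Gamma$ be a set of real triples $(\gamma_0,\gamma_1,\gamma_2)$, all with $\gamma_2\ge0$ and at least one with $\gamma_2>0$. The set

$$
D=\{z\in\mathbb C:\ \gamma_0+\gamma_1\operatorname{Re}z+\gamma_2|z|^2\le0\ \text{ for all }\gamma\in\Gamma\}
$$

is a *region* if it is nonempty. A pair of vectors $(x,u)$ is *$D$-admissible* if $\gamma_0\|x\|^2+\gamma_1\langle x,u\rangle+\gamma_2\|u\|^2\le0$ for all $\gamma\in\Gamma$. We write $Q\in\mathcal M(D)$ if every pair $(x,Qx)$ is admissible.

For example, (2) corresponds to $\{\operatorname{Re}z\ge q_{\min},\ |z|^2\le q_{\max}\operatorname{Re}z\}$, and $R=0$ corresponds to $\{0\}$. The definition gives three properties.

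- **(P1)** $D$ is compact. If $z\in D$, then $\bar z\in D$ and $\operatorname{Re}z\in D$.
- **(P2)** Scalar multiples and orthogonal direct sums of admissible pairs are admissible. In $\mathbb R^2=\mathbb C$, the pair $(x,zx)$ is admissible for $z\in D$.
- **(P3)** For each admissible $(x,u)$ there is $z\in D$ with $\langle x,u\rangle=\operatorname{Re}z\,\|x\|^2$ and $\|u-rx\|=|z-r|\,\|x\|$ for all real $r$. The same holds for $\bar z$.

For (P3), choose $z$ with real part $\langle x,u\rangle/\|x\|^2$ and modulus $\|u\|/\|x\|$. If $x=0$, then $u=0$ and any $z\in D$ works.

## III. Optimal logarithmic seminorm of saddle matrices

The smallest real part of an eigenvalue of

$$
M(z_1,z_2)=\begin{bmatrix}z_1&\sigma\\-\sigma&z_2\end{bmatrix}
$$

is the continuous function

$$
\rho(z_1,z_2)=\tfrac12\operatorname{Re}\Big(z_1+z_2-\sqrt{(z_1-z_2)^2-4a}\Big).
$$

Our main theorem reduces (1) to these $2\times2$ matrices. It uses the weight

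$$
P_\alpha=\begin{bmatrix}I_n&\alpha A^\dagger\\ \alpha (A^\dagger)^\top&\tau\Pi_A\end{bmatrix}.
$$

**Theorem 3 (Optimal semicontractivity of saddle matrices).** Let $D_1,D_2$ be regions with $\min\operatorname{Re}D_1\ge\min\operatorname{Re}D_2$. Consider all matrices (1) with $Q\in\mathcal M(D_1)$, $R\in\mathcal M(D_2)$ and $R\Pi_A=\Pi_AR$. Let $(z_1^\star,z_2^\star)$ minimize $\rho$ on $D_1\times D_2$, and set

$$
c=\rho(z_1^\star,z_2^\star),\qquad
\alpha=\frac{2a_{\min}\operatorname{Re}(z_1^\star-z_2^\star)}{4a+|z_1^\star+\overline{z_2^\star}-2c|^2}.
$$

1. $P_\alpha\succeq0$, and every matrix of the family satisfies (5) with $P=P_\alpha$.
2. $\ker P_\alpha=\mathcal K$, except in the critically damped case $D_1=\{p+2\sigma\}$, $D_2=\{p\}$ with $p$ real. In that case, every rate below $c$ is achieved by some $P_{\alpha'}$ with kernel $\mathcal K$.
3. If $a_{\min}$ is repeated, some matrix of the family has an eigenvalue with real part $-c$ on $\mathcal K^\perp$. Hence no larger rate is possible, even with a seminorm that depends on $Q$ and $R$.

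*Proof:* See Appendix B. ∎

Under the hypotheses of [1], the minimizer is explicit.

**Theorem 4 (Nonsymmetric blocks).** Let $0<q_{\min}\le q_{\max}$, and consider all $\mathcal S(Q,0)$ with $Q$ satisfying (2).

1. Theorem 3 holds with $c=c_\star$ from (4) and $\alpha=2\tau c_\star(1-c_\star/q_{\min})$.
2. The rate satisfies
$$
c_\star\ge\Big(\frac{\tau q_{\max}}{a_{\min}}+\frac3{q_{\min}}\Big)^{-1}\ge\frac14\min\Big\{\frac{a_{\min}}{\tau q_{\max}},\,q_{\min}\Big\}.
$$
3. With $\delta=\sqrt{q_{\min}/q_{\max}}$, we have $(1-\delta)P_0\preceq P_\alpha\preceq(1+\delta)P_0$.
4. For every $A$, whether or not $a_{\min}$ is repeated, no seminorm gives the family a rate above $\frac{3+\sqrt3}{2}\,c_\star$.

*Proof:* See Appendix C. ∎

**Remark 5.** The weight in [1] has $A^\top$ where $P_\alpha$ has $A^\dagger$. For that weight, $Q=q_{\min}I$ and $c>0$, the diagonal blocks of (5) require $c+\alpha a_{\max}/\tau\le q_{\min}$ and $\tau c\le\alpha a_{\min}$. Thus no choice of $\alpha$ gives more than $q_{\min}a_{\min}/(a_{\min}+a_{\max})$. This tends to zero as $a_{\max}\to\infty$, while $c_\star$ is unchanged.

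The extremal matrix in our proof has $\|Q\|^2=q_{\min}q_{\max}$. So $c_\star$ is also optimal under the convention $q_{\max}=\|Q\|^2/q_{\min}$ of [1].

Symmetric blocks allow a faster rate. For $0<\mu<\ell$, define

$$
g(\theta)=\frac{\min\{\mu-2\sigma\theta,\ 2\sigma\theta-\ell\theta^2\}}{1-\theta^2},\qquad
\theta_\star=\min\Big\{\frac{2\sigma-\sqrt{4a-\mu\ell}}{\ell},\ \frac{\ell-\sqrt{\ell^2-4a}}{2\sigma}\Big\},
$$

where a nonreal entry is omitted from the second minimum. Set $c_{\rm sym}(a)=g(\theta_\star)$.

**Theorem 6 (Symmetric blocks).** Consider all $\mathcal S(Q,0)$ with $Q=Q^\top$ and $\mu I\preceq Q\preceq\ell I$.

1. The family has rate $c_{\rm sym}(a)$ in the seminorm with weight $P_\alpha$, where $\alpha=2\tau\sigma\theta_\star/(1+\theta_\star^2)$.
2. For every $A$, no Euclidean seminorm gives a larger rate to the pair $\mathcal S(\mu I,0)$, $\mathcal S(\ell I,0)$.
3. If $a_{\min}$ is repeated, no seminorm gives a larger rate to the family.
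4. $c_{\rm sym}(a)$ lies in $(0,\mu/2)$ and is strictly increasing in $a$.

*Proof:* See Appendix D. ∎

## IV. Contractivity in Optimization Dynamics

### A. Standard Primal-Dual Dynamics

Let $f$ be $C^2$ with $\mu I\preceq\nabla^2f\preceq\ell I$, where $0<\mu<\ell$, and let $b\in\operatorname{img}A$. The flow for minimizing $f$ subject to $Ax=b$ is

$$
\dot x=-\nabla f(x)-A^\top\lambda,\qquad \tau\dot\lambda=Ax-b. \tag{6}
$$

**Theorem 7 (Exact rate of primal-dual dynamics).**

1. The flow (6) is semicontracting with rate $c_{\rm sym}(a)$.
2. Suppose that $a_{\min}$ is repeated, $\ker A\ne\{0\}$ and $b=0$. For each $c>c_{\rm sym}(a)$ there is a smooth $f$ with these Hessian bounds for which no constant $C$ gives
$$
\|\xi(t)-\xi'(t)\|\le Ce^{-ct}\|\xi(0)-\xi'(0)\| \tag{7}
$$
for all $t\ge0$ and all trajectories $\xi,\xi'$ in $\mathcal K^\perp$.

*Proof:* The Jacobian is $\mathcal S(\nabla^2f(x),0)$, so part 1 follows from Theorem 6. Part 2 is proved in Appendix E. ∎

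Part 2 excludes a faster rate in every metric uniformly equivalent to the Euclidean one, including metrics that depend on $f$, the state and time.

### B. Distributed Optimization Dynamics

Take a connected undirected graph on $N\ge2$ nodes, with incidence matrix $B$, Laplacian $L=BB^\top$ and algebraic connectivity $\lambda_2$. Agent $i$ has a $C^2$ cost $f_i$ on $\mathbb R^d$ with $\mu I\preceq\nabla^2f_i\preceq\ell I$. We apply (6) with $f(x)=\sum_if_i(x_i)$, $b=0$, and either $A=L\otimes I_d$ or $A=B^\top\otimes I_d$.

**Theorem 8 (Laplacian and incidence constraints).** The two flows are semicontracting with the respective rates

$$
c_{\rm Lap}=c_{\rm sym}(\lambda_2^2/\tau),\qquad c_{\rm inc}=c_{\rm sym}(\lambda_2/\tau).
$$

On every such graph, these rates are optimal among cost-independent Euclidean seminorms. They are optimal among all cost-independent seminorms if $d\ge2$, and in the sense of Theorem 7(2) if $d\ge3$. Moreover, $c_{\rm Lap}>c_{\rm inc}$ if and only if $\lambda_2>1$.

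*Proof:* The values of $a_{\min}$ are $\lambda_2^2$ and $\lambda_2$. Theorem 6 gives the rates and their comparison. It also gives Euclidean optimality, since $\mu I$ and $\ell I$ are Hessians of separable costs.

Let $v$ be a unit eigenvector of $L$ for $\lambda_2$. If $d\ge2$, construct $Q(t)$ on $\mathbb R^d$ as in (14) below. The matrices $I_N\otimes Q(t)$ are Hessians of separable costs, and the proof of Theorem 6(3) applies on the plane $v\otimes\mathbb R^2$.

If $d\ge3$, give every agent the cost of Appendix E, built on $\mathbb R^d$. Along the consensus trajectory $x_i(t)=e^{-\nu t}e_0$, $\lambda=0$, the Hessian is $I_N\otimes Q(t)$ for all sufficiently negative $t$. The argument of that appendix then applies on the same plane. ∎

**Remark 9.** The estimates in [1] depend on the ratio $\lambda_2/\lambda_N$ and favor incidence constraints for small $\tau$, whereas the simulations there favor the Laplacian. The exact rates depend on the graph only through $\lambda_2$, and they favor the Laplacian on well-connected graphs.

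### C. Numerical Example

The table evaluates the formulas for $q_{\min}=\mu=1$, $q_{\max}=\ell=2$ and $a=1$.

| $a_{\max}/a_{\min}$ | Bound (3) | $c_\star$ | $c_{\rm sym}$ |
|---|---|---|---|
| 1 | 0.125 | 0.257 | 0.453 |
| 100 | 0.0025 | 0.257 | 0.453 |

## V. Contractivity in Nash Seeking Dynamics

Let $F_1,F_2$ be $C^1$ pseudogradients, and consider

$$
\dot x=-F_1(x)-A^\top\lambda,\qquad \dot\lambda=\tau^{-1}(Ax-b)-F_2(\lambda). \tag{8}
$$

For $F_2=0$, this flow seeks a variational equilibrium of a game with the shared constraint $Ax=b$. In general, it describes two groups of players with an antagonistic bilinear coupling.

**Theorem 10 (Optimal rate of coupled pseudogradient play).** Let $F_j$ be $\mu_j$-strongly monotone and $\ell_j$-Lipschitz, where $0\le\mu_2\le\mu_1<\ell_1$ and $\mu_2\le\ell_2$. Assume that $A$ has full row rank or that $\ell_2=0$. With $k_j=\sqrt{\ell_j^2-\mu_j^2}$, the flow (8) is semicontracting with rate

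$$
c_{\rm game}=\tfrac12\Big(\mu_1+\mu_2-\operatorname{Re}\sqrt{\big(\mu_1-\mu_2+i(k_1+k_2)\big)^2-4a}\Big).
$$

If $a_{\min}$ is repeated, some quadratic game satisfying these assumptions admits no larger rate.

*Proof:* See Appendix F. ∎

## VI. Conclusion

A complex $2\times2$ eigenvalue problem determines the optimal semicontraction rate of saddle matrices, and the constraint matrix enters the rate only through its smallest nonzero singular value. The rates are exact as functions of the problem parameters, and for each individual $A$ with repeated $a_{\min}$. For an individual $A$ with simple $a_{\min}$, Theorem 4 determines the best rate under (2) only within a factor of $2.37$. Finding its exact value is left open.

## Appendix

### A. A lemma on $2\times2$ matrices

For $z_1,z_2\in\mathbb C$ and real $c,\beta$, write

$$
p_j=\operatorname{Re}z_j,\quad \Delta=p_1-p_2,\quad s+ik=z_1+\bar z_2-2c,\quad \Lambda=4a+s^2+k^2 .
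$$

Let $M=M(z_1,z_2)$ and $J_\beta=\begin{bmatrix}1&\beta\\\beta&1\end{bmatrix}$, and define

$$
H=\tfrac12(M^*J_\beta+J_\beta M)-cJ_\beta=
\begin{bmatrix}p_1-c-\sigma\beta&\frac\beta2(s-ik)\\[2pt] \frac\beta2(s+ik)&p_2-c+\sigma\beta\end{bmatrix}.
$$

Its trace is $s$, and

$$
4\det H=s^2-(\Delta-2\sigma\beta)^2-\beta^2(s^2+k^2). \tag{9}
$$

**Lemma 11.** Let $\rho=\rho(z_1,z_2)$.

(a) $\min\{p_1,p_2\}\le\rho\le(p_1+p_2)/2$.

(b) If $s>0$, then $\rho\ge c$ if and only if
$$
\Psi:=(p_1-c)(c-p_2)\,\frac{s^2+k^2}{s^2}\le a,
$$
and $\rho=c$ if and only if $\Psi=a$.

(c) If $c=\rho$, then $\Lambda(\Delta^2-s^2)=4a\Delta^2$. Moreover, $H\succeq0$ exactly for $\beta=2\sigma\Delta/\Lambda$, and this value lies in $[-1,1]$.

(d) If $c\le\rho$, then $H\succeq0$ for some $\beta\in[-1,1]$.

*Proof:* The Hermitian part of $M$ is $\operatorname{diag}(p_1,p_2)$, and its trace is $z_1+z_2$. This gives (a).

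Note that $z_1-z_2=\Delta+ik$, and write $\sqrt{(\Delta+ik)^2-4a}=s_0+ih$ with $s_0\ge0$. Then

$$
2(\rho-c)=s-s_0,\qquad s_0^2-h^2=\Delta^2-k^2-4a,\qquad s_0h=\Delta k.
$$

Consequently

$$
G:=(s^2-s_0^2)(s^2+h^2)=4as^2-(\Delta^2-s^2)(s^2+k^2)=4a\Delta^2-\Lambda(\Delta^2-s^2).
$$

Since $\Delta^2-s^2=4(p_1-c)(c-p_2)$, for $s>0$ we have $G=4s^2(a-\Psi)$. This proves (b).

Completing the square in (9) gives $4\Lambda\det H=G-(\Lambda\beta-2\sigma\Delta)^2$. If $c=\rho$, then $G=0$ and $\operatorname{tr}H=s_0\ge0$. Hence $H\succeq0$ exactly for the stated $\beta$. For that value, (9) gives $\beta^2(s^2+k^2)\le s^2$, so $|\beta|\le1$ unless $s=k=0$. If $s=k=0$, then $\Delta^2\le4a$ and $\beta=\Delta/(2\sigma)$. This proves (c).

Lowering $c$ adds a nonnegative multiple of $J_\beta\succeq0$ to $H$, so (d) follows. ∎

### B. Proof of Theorem 3

Fix $c$ as in the theorem. A *configuration* consists of a $D_1$-admissible pair $(x,u)$, a $D_2$-admissible pair $(y,v)$, and a linear map $T$ from the space of $y$ to that of $x$ with $\|T\|\le1$. Both spaces may have any finite dimension. Define

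$$
\begin{aligned}
E_0&=\langle x,u\rangle+\langle y,v\rangle-c(\|x\|^2+\|y\|^2),\\
E_1&=\langle u,Ty\rangle+\langle x,Tv\rangle-2c\langle x,Ty\rangle+\sigma(\|y\|^2-\|x\|^2).
\end{aligned}
$$

*Step 1: reduction to two complex numbers.* By (P3), represent the two pairs by $z_1\in D_1$ and $z_2\in D_2$ with $\operatorname{Im}z_1\ge0\ge\operatorname{Im}z_2$. For any real $r$, the first three terms of $E_1$ sum to

$$
\langle u-rx,Ty\rangle+\langle x,T(v-(2c-r)y)\rangle .
$$

The absolute value of this sum is at most $(|z_1-r|+|r-(2c-\bar z_2)|)\|x\|\|y\|$. The segment from $z_1$ to $2c-\bar z_2$ meets the real axis. Taking $r$ at an intersection makes the bound equal to $|s+ik|\,\|x\|\|y\|$. Thus, for every real $\beta$,

$$
E_0+\beta E_1\ge H_{11}\|x\|^2+H_{22}\|y\|^2-2|H_{12}|\,\|x\|\|y\|. \tag{10}
$$

Since $c\le\rho(z_1,z_2)$, Lemma 11(d) makes the right side nonnegative for some $\beta\in[-1,1]$. Hence every configuration satisfies $E_0+|E_1|\ge0$.

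*Step 2: one $\beta$ for all configurations.* Let $\mathcal C\subset\mathbb R^2$ be the set of all values $(E_0,E_1)$. These values scale quadratically with $(x,u,y,v)$, and they add under orthogonal direct sums of configurations. By (P2), $\mathcal C$ is a convex cone. By Step 1, it is disjoint from the open convex cone $\{(t_0,t_1):t_0+|t_1|<0\}$.

Some nonzero linear functional $(\eta_0,\eta_1)$ is therefore nonnegative on $\mathcal C$ and nonpositive on the closure of the open cone. Evaluating it at $(-1,\pm1)$ gives $\eta_0\ge|\eta_1|$, so $\eta_0>0$. With $\beta=\eta_1/\eta_0\in[-1,1]$, we obtain

$$
E_0+\beta E_1\ge0\quad\text{for every configuration.} \tag{11}
$$

*Step 3: identification of $\beta$.* Take $x,y\in\mathbb C=\mathbb R^2$, $u=z_1x$, $v=z_2y$ and $T=I$. Then $E_0+\beta E_1$ is the Hermitian form of $H$ at $(x,y)$. So (11) gives $H\succeq0$ throughout $D_1\times D_2$. At the minimizer, Lemma 11(c) determines $\beta$ and shows that $\alpha=\tau\sigma\beta$.

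Let $\mu_2=\min\operatorname{Re}D_2$. Lemma 11(a) and the hypothesis on the regions give $c\ge\mu_2$. The inequality $H_{22}\ge0$ at $p_2=\mu_2$ then gives $\beta\ge0$.

If $\beta=1$, then (9) reads $4\det H=-(\Delta-2\sigma)^2-k^2$. This forces $z_1-z_2=2\sigma$ on all of $D_1\times D_2$, which is the critically damped case.

*Step 4: the matrix inequality.* For $\xi=(x,\lambda)$, set

$$
y=\sqrt\tau\,\Pi_A\lambda,\qquad u=Qx,\qquad v=Ry,\qquad T=\sigma\sqrt\tau\,A^\dagger .
$$

This is a configuration, because $\|A^\dagger\|=a_{\min}^{-1/2}$. We have

$$
V:=\xi^\top P_\alpha\xi=\|x\|^2+2\beta\langle x,Ty\rangle+\|y\|^2,
$$

and therefore

$$
(1-\beta)P_0\preceq P_\alpha\preceq(1+\beta)P_0. \tag{12}
$$

So $P_\alpha\succeq0$, with kernel $\mathcal K$ when $\beta<1$.

Since $R$ commutes with $\Pi_A$, the equation $\dot\xi=\mathcal S\xi$ gives

$$
\dot x=-u-\tau^{-1/2}A^\top y,\qquad \dot y=\tau^{-1/2}Ax-v.
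$$

Using $\tau^{-1/2}AT=\sigma\Pi_A$ and $\tau^{-1/2}TA=\sigma A^\dagger A$, we find

$$
-\tfrac12\dot V-cV=E_0+\beta E_1+\sigma\beta\big(\|x\|^2-\|A^\dagger Ax\|^2\big).
$$

The right side is nonnegative by (11), since $\beta\ge0$ and $A^\dagger A$ is an orthogonal projection. This is (5).

The argument remains valid with any $\sigma'\in(0,\sigma)$ in place of $\sigma$, since we still have $\|T\|\le1$. In the critically damped case, this replacement gives a weight with kernel $\mathcal K$ and a rate that tends to $c$ as $\sigma'\uparrow\sigma$. Parts 1 and 2 follow.

*Step 5: optimality.* Let $Y$ be a plane in the $a_{\min}$-eigenspace of $AA^\top$, and let $X=A^\top Y$. The map $A/\sqrt{a_{\min}}$ is an isometry from $X$ onto $Y$. Identify both planes with $\mathbb C$ compatibly with this isometry.

Let $Q$ multiply by $z_1^\star$ on $X$ and by $\operatorname{Re}z_1^\star$ on $X^\perp$. Define $R$ in the same way from $z_2^\star$ and $Y$. Then $R$ commutes with $\Pi_A$, and (P1)–(P2) show that $\mathcal S(Q,R)$ belongs to the family. On $X\times Y\subseteq\mathcal K^\perp$, in the coordinates $(x,\sqrt\tau\lambda)$, it acts as $-M(z_1^\star,z_2^\star)$. This proves part 3. ∎

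### C. Proof of Theorem 4

Write $\mu=q_{\min}$ and $q=q_{\max}$, and note that $c_\star=\rho(z_\star,0)$. For $0<c<\mu/2$, put $w=c(\mu-c)$. Since $|z_\star-2c|^2=\mu q-4w$, Lemma 11(b) gives

$$
c\le c_\star\iff w(\mu q-4w)\le a(\mu-2c)^2 . \tag{13}
$$

*Part 2.* If $1/c=q/a+3/\mu$, then $c<\mu/3$ and

$$
\frac{(\mu-2c)^2}{w}=\frac\mu c+\frac\mu{\mu-c}-4\ge\frac\mu c-3=\frac{\mu q}a .
$$

Hence (13) gives $c\le c_\star$. The second inequality in part 2 is immediate.

*Part 1.* Fix $0<c<c_\star$; then $2c<\mu$. Let $z$ satisfy $p=\operatorname{Re}z\ge\mu$ and $|z|^2\le qp$, so that $p\le q$. At $(z,0)$,

$$
\Psi=\frac{c(p-c)|z-2c|^2}{(p-2c)^2}\le c\cdot\frac{p}{p-2c}\cdot\frac{p-c}{p-2c}\cdot\Big(q-4c+\frac{4c^2}p\Big).
$$

Each factor is positive and nonincreasing in $p\in[\mu,q]$, and equality holds at $z_\star$. Thus $\Psi$ is largest at $z_\star$, where it is at most $a$. Lemma 11(b) gives $\rho(z,0)\ge c$. Letting $c\uparrow c_\star$ shows that $z_\star$ is a minimizer.

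Now take $c=c_\star$ and $w=c_\star(\mu-c_\star)$. Lemma 11(c) gives $\Lambda w=a\mu^2$ and $\beta=2\sigma\mu/\Lambda=2w/(\sigma\mu)$. Therefore $\alpha=\tau\sigma\beta=2\tau w/\mu$, as claimed.

*Part 3.* With the same values,

$$
2\sigma\mu(\beta+1/\beta)=4w+\Lambda=4a+\mu q\ge4\sigma\sqrt{\mu q}.
$$

Since $0<\beta\le1$, it follows that $2/\beta\ge2\sqrt{q/\mu}$, that is, $\beta\le\delta$. Now apply (12).

*Part 4.* Suppose the family has rate $r>0$. Take $Q=\mu I$ and $Q=qI$, and restrict to a pair of singular vectors of $A$ for $\sqrt{a_{\min}}$. This gives $r\le\rho(\mu,0)\le\mu/2$ and $r\le\rho(q,0)$. By the last inequality, $t^2-qt+a$ has no real root below $r$, so $a\ge r(q-r)$.

Let $\kappa=1-1/\sqrt3$, $c=\kappa r$ and $w=c(\mu-c)$. Then $w\le r(\mu-r)$, so $a-w\ge r(q-\mu)$. The condition in (13) can be rewritten as

$$
w\mu(q-\mu)\le(a-w)(\mu-2c)^2 .
$$

It therefore suffices to show that $\kappa\mu(\mu-c)\le(\mu-2c)^2$. The function $(1-2t)^2/(1-t)$ decreases on $[0,1/2]$ and equals $\kappa$ at $t=\kappa/2$. Since $c/\mu\le\kappa/2$, the inequality holds. Thus $r\le c_\star/\kappa=\frac{3+\sqrt3}2c_\star$. ∎

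### D. Proof of Theorem 6

*Maximization of $g$.* Write $g=\min\{g_1,g_2\}$ and $\theta_\star=\min\{\theta_1,\theta_2\}$, with entries in the order of their definitions. For $|\theta|<1$:

- $g_1-g_2$ has the sign of $\ell\theta^2-4\sigma\theta+\mu$, whose smaller root, if real, is $\theta_1$;
- $g_2'$ has the sign of $\sigma\theta^2-\ell\theta+\sigma$, whose smaller root, if real, is $\theta_2$.

If $2\sigma<\ell$, then $\theta_2\in(0,1)$. Otherwise the first polynomial is negative at $1$, so $\theta_1\in(0,1)$. Hence $\theta_\star\in(0,1)$.

On $(-1,0]$ we have $g\le0$. On $[0,\theta_\star]$ we have $g=g_2$, which increases strictly from $0$. Thus $c:=g(\theta_\star)>0$. Averaging $g_1$ and $g_2$ gives $2c\le(\mu-\ell\theta_\star^2)/(1-\theta_\star^2)<\mu$.

If $\theta_\star=\theta_2$, then $g_2$ decreases on $[\theta_\star,1)$, because the other root is $1/\theta_2>1$. If $\theta_\star=\theta_1$, then

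$$
2\sigma\theta_\star=\mu-c(1-\theta_\star^2)>c(1+\theta_\star^2),
$$

so $c<\sigma$. In this case $\mu-2\sigma\theta-c(1-\theta^2)$ decreases on $[0,1)$, and $g_1<c$ beyond $\theta_\star$. In both cases $c_{\rm sym}=\max_{|\theta|<1}g(\theta)$.

*The two endpoints.* Let $c$ be arbitrary, $z_1=z$ real, $z_2=0$, and $\beta=2\theta/(1+\theta^2)$ with $|\theta|<1$. Equation (9) factors as

$$
(1+\theta^2)^2\det H=\big[z-2\sigma\theta-c(1-\theta^2)\big]\big[2\sigma\theta-z\theta^2-c(1-\theta^2)\big].
$$

The two brackets sum to $(1-\theta^2)\operatorname{tr}H$, so $H\succeq0$ exactly when both are nonnegative. It follows that $H\succeq0$ for both $z=\mu$ and $z=\ell$ if and only if $c\le g(\theta)$.

*Part 1.* Let $D$ be the closed disc with diameter $[\mu,\ell]$ and center $\nu=(\mu+\ell)/2$. Every $Q$ in the family lies in $\mathcal M(D)$. Take $c=c_{\rm sym}$ and $\theta=\theta_\star$.

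As a function of complex $z_1=z$, the quantity $4\det H$ is $-\beta^2|z|^2$ plus an affine function of $\operatorname{Re}z$. Thus $\{\det H\ge0\}$ is a disc with real center. It contains $\mu$ and $\ell$, and hence contains $D$. Also $\operatorname{tr}H\ge\mu-2c>0$ on $D$. So $H\succeq0$ on $D\times\{0\}$. Now (10) gives (11), and Step 4 of Appendix B proves part 1.

*Part 2.* Suppose a Euclidean seminorm gives both matrices rate $c$. Restrict it to the invariant plane determined by a pair of singular vectors for $\sqrt{a_{\min}}$. We obtain a real $2\times2$ matrix $W\succ0$ with

$$
M^\top W+WM\succeq2cW\quad\text{for }M=M(\mu,0)\text{ and }M=M(\ell,0).
$$

With $\Sigma=\operatorname{diag}(1,-1)$, both matrices satisfy $M^\top=\Sigma M\Sigma$. Congruence by $W^{-1}\Sigma$ shows that $W'=\det(W)\,\Sigma W^{-1}\Sigma$ satisfies the same inequalities. The matrix $W'$ is $W$ with its diagonal entries exchanged. Hence $W+W'$ is a positive multiple of some $J_\beta$ with $|\beta|<1$. The endpoint calculation now gives $c\le c_{\rm sym}$.

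*Part 3.* We first show that $c_{\rm sym}=\min_{z\in D}\rho(z,0)$. In part 1 we had $H\succeq0$ and $J_\beta\succ0$. Testing $H$ on eigenvectors of $M$ gives $\rho(z,0)\ge c_{\rm sym}$ on $D$. Conversely, Theorem 3 achieves the minimum in a Euclidean seminorm, so part 2 gives the reverse inequality.

For $z\in D$, let $r=\rho(z,0)+i\omega$ be an eigenvalue of $M(z,0)$. It is nonzero, and its eigenvector is $(1,-\sigma/r)$. On the plane $X=\mathbb C$ of Step 5, define

$$
Q(t)\zeta=\nu\zeta+(z-\nu)e^{-2i\omega t}\bar\zeta, \tag{14}
$$

and let $Q(t)=\nu I$ on $X^\perp$. As a real matrix, $Q(t)$ is symmetric, and its eigenvalues on $X$ are $\nu\pm|z-\nu|\in[\mu,\ell]$. Since $Q(t)e^{-rt}=ze^{-rt}$, the function

$$
(x,\sqrt\tau\lambda)=e^{-rt}(1,-\sigma/r) \tag{15}
$$

solves $\dot\xi=\mathcal S(Q(t),0)\xi$. It lies in $\mathcal K^\perp$ and decays exactly at rate $\rho(z,0)$. A minimizing $z$ proves part 3.

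*Part 4.* The bounds $0<c_{\rm sym}<\mu/2$ were shown above. Let $a<a'$, let $z$ be a minimizer for $a'$, and put $c=c_{\rm sym}(a')$. Then $s>0$, and Lemma 11(b) gives $\Psi=a'>a$. The same lemma with parameter $a$ gives $c_{\rm sym}(a)\le\rho(z,0)<c$. ∎

### E. Proof of Theorem 7(2)

The idea is to use a direction in $\ker A$ as a clock that generates (14). Keep $D$, $\nu$ and $X$ from Appendix D. By continuity, there is an interior point $z$ of $D$ with $\rho(z,0)<c$. Let $\omega$ be as in (14).

Choose a unit vector $e_0\in\ker A$; it is orthogonal to $X$. Write $x_0=\langle e_0,x\rangle$, and let $\zeta\in\mathbb C$ be the component of $x$ in $X$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. For $0<\varepsilon<1$, put

$$
\gamma(x_0)=(z-\nu)\,\chi(\varepsilon x_0)\,x_0^{2i\omega/\nu},\qquad \psi(\zeta)=\chi(-\varepsilon\log|\zeta|),
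$$

with $\gamma=0$ for $x_0\le0$ and $\psi(0)=1$. Define the smooth function

$$
f(x)=\tfrac\nu2\|x\|^2+\tfrac12\psi(\zeta)\operatorname{Re}\big(\gamma(x_0)\bar\zeta^{\,2}\big).
$$

The function $\psi$ is supported in $|\zeta|\le1$. Uniformly in $x$, we have

$$
|\gamma'|+|\gamma''|=O(\varepsilon),\qquad |\zeta|\,\|\nabla\psi\|+|\zeta|^2\|\nabla^2\psi\|=O(\varepsilon).
$$

In $\nabla^2f-\nu I$, the term in which both derivatives fall on $\bar\zeta^{\,2}$ has norm at most $|z-\nu|$. All other terms are $O(\varepsilon)$. Since $|z-\nu|<(\ell-\mu)/2$, a small $\varepsilon$ gives $\mu I\preceq\nabla^2f\preceq\ell I$ everywhere.

Where $\zeta=0$, we have $\nabla f(x)=\nu x$. Hence $x(t)=e^{-\nu t}e_0$, $\lambda(t)=0$ solves (6) for all real $t$. Whenever $\varepsilon e^{-\nu t}\ge2$, the Hessian along this trajectory is exactly (14). Thus (15) solves the variational equation on a half-line $(-\infty,t_0]$.

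If (7) held, differentiating with respect to the initial state would give the same bound for variational solutions. The flow is autonomous, so we could apply that bound on $[t_0-t,t_0]$. This would give $e^{-\rho(z,0)t}\le Ce^{-ct}$ for all $t\ge0$, contradicting $\rho(z,0)<c$. ∎

### F. Proof of Theorem 10

The Jacobian of $F_j$ lies in $\mathcal M(D_j)$, where $D_j=\{\operatorname{Re}z\ge\mu_j,\ |z|\le\ell_j\}$. The Jacobian of $F_2$ commutes with $\Pi_A$, and $D_1$ is not a single point. To apply Theorem 3, we show that $\rho$ is minimized at $(\mu_1+ik_1,\mu_2-ik_2)$, where it equals $c_{\rm game}$.

If $c_{\rm game}=\mu_2$, this follows from Lemma 11(a). Otherwise fix $\mu_2<c<c_{\rm game}$. Then $2c<\mu_1+\mu_2$, so $s>0$ and $p_1>c$ throughout $D_1\times D_2$. Note also that $|\operatorname{Im}z_j|\le k_j$ on $D_j$.

Replace $z_1$ by $p_1+i|\operatorname{Im}z_1|$ and $z_2$ by $\mu_2-ik_2$. This does not increase $s$, does not decrease $|k|$, and raises $c-p_2$ to the positive value $c-\mu_2$. So $\Psi$ does not decrease. After the replacement,

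$$
\Psi=(c-\mu_2)\Big(\frac1s+\frac{c-\mu_2}{s^2}\Big)\Big(|z_1|^2-2(2c-\mu_2)p_1+2k_2\operatorname{Im}z_1+(2c-\mu_2)^2+k_2^2\Big).
$$

All three factors are positive, and $2c-\mu_2>0$. The point $\mu_1+ik_1$ minimizes $p_1$ on $D_1$ and maximizes both $|z_1|$ and $\operatorname{Im}z_1$. It therefore maximizes each factor. At that point $\Psi\le a$, so Lemma 11(b) gives $\rho\ge c$ on $D_1\times D_2$. Letting $c\uparrow c_{\rm game}$ proves the rate.

Optimality follows from Theorem 3(3). Indeed, any linear map $Q$ is the pseudogradient of the game with scalar actions and costs $\frac12Q_{ii}x_i^2+\sum_{j\ne i}Q_{ij}x_ix_j$, and the same holds for $R$. ∎

## References

[1] A. Gokhale, A. Davydov, and F. Bullo, "Contractivity of distributed optimization and Nash seeking dynamics," arXiv:2309.05873, 2023.

[2] F. Bullo, *Contraction Theory for Dynamical Systems*. Kindle Direct Publishing, 2023.

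[3] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[4] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Systems Letters*, vol. 3, pp. 43–48, 2019.

[5] H. D. Nguyen, T. L. Vu, K. Turitsyn, and J.-J. Slotine, "Contraction and robustness of continuous time primal-dual dynamics," arXiv:1803.05975, 2018.

[6] P. Cisneros-Velarde, S. Jafarpour, and F. Bullo, "Distributed and time-varying primal-dual dynamics via contraction analysis," arXiv:2003.12665, 2020.

[7] A. Davydov, V. Centorrino, A. Gokhale, G. Russo, and F. Bullo, "Time-varying convex optimization: A contraction and equilibrium tracking approach," arXiv:2305.15595, 2023.

[8] I. K. Ozaslan and M. R. Jovanović, "Tight lower bounds on the convergence rate of primal-dual dynamics for equality constrained convex problems," *IEEE Conference on Decision and Control*, pp. 7318–7323, 2023.

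[9] V. Centorrino, R. Hoteit, E. C. Balta, and J. Lygeros, "SPPID: Saddle-point PID for constrained optimization," arXiv:2609.31086, 2026.

[10] M. Li, L. Zhu, and M. Nagahara, "A common Lyapunov matrix approach to the exponential stability of augmented primal-dual gradient flow as LPV systems," arXiv:2604.15624, 2026.

[11] C. Dirren, M. Bianchi, P. D. Grontas, J. Lygeros, and F. Dörfler, "Contractivity and linear convergence in bilinear saddle-point problems: An operator-theoretic approach," *AISTATS*, 2025, arXiv:2410.14592.

[12] E. K. Ryu, R. Hannah, and W. Yin, "Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry," *Mathematical Programming*, vol. 194, 2022.

[13] A. Haraux and E. Zuazua, "Decay estimates for some semilinear damped hyperbolic problems," *Archive for Rational Mechanics and Analysis*, vol. 100, 1988.

[14] J. Dolbeault, C. Mouhot, and C. Schmeiser, "Hypocoercivity for linear kinetic equations conserving mass," *Transactions of the American Mathematical Society*, vol. 367, 2015.

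[15] F. Achleitner, A. Arnold, and B. Signorello, "On optimal decay estimates for ODEs and PDEs with modal decomposition," arXiv:1802.00767, 2018.

[16] F. Dell'Oro, L. Liverani, and V. Pata, "Abstract damped wave equations: The optimal decay rate," arXiv:2304.05816, 2023.

[17] I. Pólik and T. Terlaky, "A survey of the S-lemma," *SIAM Review*, vol. 49, pp. 371–418, 2007.
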